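\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{fullpage,framed}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\sumtt}{\sum_{t=1}^T}
\newcommand{\eps}{\varepsilon}
\newcommand{\hH}{\widehat H}
\newcommand{\hM}{\widehat M}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Online Variance Reduction with Oblique Probes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Importance sampling lowers the variance of coordinate-based gradient estimates, but a good distribution has to be learned from the few derivatives that are actually computed. For $n$ coordinates and $T$ rounds, this bandit problem is known to admit regret $\tilde O(n^{1/3}T^{2/3})$. We ask what changes if the one number observed per round may be any directional derivative. As long as the estimate is parallel to the probed direction, the minimax regret is $\Theta(n^{1/3}T^{2/3})$, whichever directions are used. Once the two may be oblique, it drops to $\Theta(\sqrt{nT})$, and probes supported on two coordinates suffice. More generally, we let the baseline choose its own basis within blocks of size $b$, and we determine both minimax rates up to absolute constants for all $n$, $b$ and $T$. For $b=n$, our algorithm competes with the best fixed linear unbiased one-derivative estimator of any kind.
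\end{abstract}

\section{Introduction}

Many optimization methods never compute a full gradient. Randomized coordinate descent evaluates one partial derivative per round \citep{nesterov2012}, while derivative-free and forward-gradient methods evaluate one directional derivative \citep{nesterov2017,baydin2022}. This number is turned into an unbiased estimate of the gradient $g_t\in\reals^n$. The guarantees of solvers such as SGD are then governed by the cumulative second moment of the estimates.

Drawing coordinate $i$ with probability $p(i)$ results in the second moment
\begin{equation}\label{eq:cost}
f_t(p)=\sum_{i=1}^n\frac{g_t^2(i)}{p(i)}.
\end{equation}
\citet{namkoong2017} and \citet{salehi2017} proposed learning $p$ with a bandit algorithm. \citet{borsos2018} were the first to compete with the best fixed distribution in hindsight. They present their method for datapoints and note that it also applies to coordinates and blocks. Its regret, normalized by $n^2$, is $\tilde O(n^{1/3}T^{2/3})$, compared with $O(\sqrt T)$ under full information. Later work treats mixtures of given distributions \citep{borsos2019} and dynamic regret along slowly moving iterates \citep{elhanchi2020}. In the closely related problem of Neyman allocation, \citet{dai2023} obtain $\tilde O(\sqrt T)$ regret under conditions that keep the optimal probabilities away from zero.

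The exponent $2/3$ has a simple cause. A coordinate that is nonzero in an $\eps^2$ fraction of the rounds deserves a probability proportional to $\eps$, so the sampler misses most of the rare events that it needs to count. For stratified sampling, \citet{carpentier2012} turn this effect into a lower bound which, after rescaling, is of order $n^{1/3}T^{2/3}$. It is tempting to regard this rate as the price of seeing only one number per round.

In this work, we show that the rate is instead the price of \emph{stepping in the direction that was probed}. We let the player observe $\ip{v}{g_t}$ for a random probe $v$ and report $u\ip{v}{g_t}$, where $\E[uv^\top]=I$. Coordinate sampling and the usual forward gradient both take $u$ parallel to $v$. If we drop this constraint, the cost \eqref{eq:cost} can be realized \emph{exactly} by other estimators, whose feedback is much more informative. Specifically, we
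\begin{itemize}
\setlength\itemsep{0.05em}
\item give an efficient algorithm with regret $O(\sqrt{nT}+n)$ for the costs and the baseline of \citet{borsos2018}, which observes one linear combination of two coordinates per round,
\item extend it to baselines that also choose a basis within blocks of size $b$, with regret $O(b\sqrt{nT}+nb^2)$,
\item prove that this is optimal, and that for $T\ge nb^2$ the minimax regret of parallel estimators is $\Theta(b^{2/3}n^{1/3}T^{2/3})$.
\end{itemize}
The upper bounds hold against non-oblivious adversaries and contain no logarithmic factors. The results concern the estimation of a vector from one linear measurement. They do not improve the regret of sampling individual datapoints.

On the technical side, we track the square root of the cumulative second-moment matrix, which is also the target of full-matrix AdaGrad \citep{duchi2011}. Our estimates of this matrix are noisy and indefinite, and we control them with a contraction property that follows from Lieb's concavity theorem. Several ingredients have precedents. Oblique pairs of the form $(Sw,S^{-1}w)$ appear in bandit linear optimization \citep{abernethy2008}, and \citet{cooijmans2019} optimize $S$ to reduce variance in recurrent networks. \citet{ma2025} study minimum-variance parallel probes for a fixed gradient. Estimating a matrix from one quadratic measurement, with sparse or dense probes in the current eigenbasis, goes back to bandit PCA \citep{kotlowski2019}; see \citet{blanchard2026} for the minimax regret of that problem. To our knowledge, the regret of choosing the estimator itself online has not been determined before, nor has the separation between parallel and oblique estimators been observed.

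Section~\ref{sec:def} defines the problem and states the main result. Section~\ref{sec:noisy} analyzes our algorithm under an abstract form of noisy feedback, and Section~\ref{sec:bandit} produces this feedback from a single derivative. Section~\ref{sec:lower} contains the lower bounds. Every proof that is sketched in the text is given in full in the appendix.

\section{Motivation and Problem Definition}\label{sec:def}

A \emph{sampler} is a distribution of a pair $(u,v)$ of vectors in $\reals^n$ such that $v\ne0$, $\E[uv^\top]=I$ and $\E\|u\|^2\|v\|^2<\infty$. For every $g$, the estimate $u\ip vg$ is unbiased, and its second moment is
\[
g^\top Qg,\qquad\text{where}\quad Q:=\E\big[\|u\|^2vv^\top\big].
\]
We call $Q$ the \emph{cost matrix}. The variance equals $g^\top Qg-\|g\|^2$, so it makes no difference to the regret which of the two quantities we use. A sampler is \emph{parallel} if $u$ is almost surely a scalar multiple of $v$, possibly zero. Figure~\ref{fig:protocol} shows the resulting game. Both sides may use the entire past, including the player's earlier random choices.

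\begin{figure}[h]
\begin{framed}
\centerline{\textbf{Online Variance Reduction with Probes}}
\noindent\textbf{for} $t=1,\dots,T$ \textbf{do}\\
\hspace*{1em}The player selects a sampler, with cost matrix $Q_t$.\\
\hspace*{1em}The adversary selects $g_t\in\reals^n$.\\
\hspace*{1em}The player draws $(u_t,v_t)$, observes only $y_t=\ip{v_t}{g_t}$, and reports $u_ty_t$.\\
\hspace*{1em}The player is charged $g_t^\top Q_tg_t$.\\
\textbf{end for}
\end{framed}
\caption{The protocol. Restricting $u_t,v_t$ to a common coordinate axis gives coordinate sampling.}
\label{fig:protocol}
\end{figure}

Split the coordinates into $N=n/b$ blocks of size $b$, and write $g_J$ for the part of $g$ in block $J$. We assume throughout that $n\ge2$ and that, for a known $L$,
\[
\|g_{t,J}\|^2\le bL\qquad\text{for all }t\text{ and }J.
\]
The baseline picks an orthonormal basis of each block. It then samples one of the resulting $n$ directions $e_i$ with probability $p_i$, and uses $v=e_i$, $u=e_i/p_i$. Its cost matrix is $P^{-1}$, where $P=\sum_ip_ie_ie_i^\top$. Letting $\mathcal P_b$ be the set of block-diagonal positive definite matrices of trace one, we define
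\[
\OPT=\inf_{P\in\mathcal P_b}\sumtt g_t^\top P^{-1}g_t,\qquad
\regret_T=\frac1{n^2}\Big(\sumtt g_t^\top Q_tg_t-\OPT\Big).
\]
For $b=1$, the boundedness assumption, the baseline and the normalization are those of \citet{borsos2018}. Taking $P=I/n$ shows that $\OPT\le n^2LT$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\kappa=\min\{1,nb^2/T\}$. Up to absolute constants, the minimax value of $\E[\regret_T]$ is
\[
LT\kappa^{1/2}\quad\text{for arbitrary samplers},\qquad\quad
LT\kappa^{1/3}\quad\text{for parallel samplers}.
\]
The upper bounds hold against non-oblivious adversaries, and the lower bounds hold already for i.i.d.\ sequences.
\end{theorem}

\subsection{How Strong Is the Baseline?}

Freedom of basis can matter a great deal. If every $g_t$ is a multiple of the all-ones vector, then $\OPT$ is $n$ times smaller for $b=n$ than for $b=1$. One may also wonder whether an oblique baseline would be stronger still. The next lemma shows that it would not.

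Let $G_t$ be the block-diagonal matrix with blocks $g_{t,J}g_{t,J}^\top$. The \emph{pinching} of a matrix with respect to a partition of the coordinates is obtained by erasing its off-diagonal blocks.

\begin{lemma}\label{lem:baseline}
\emph{(i)} For every block-diagonal $A\succeq0$,
\[
V(A):=\inf_{P\in\mathcal P_b}\tr(P^{-1}A)=(\tr A^{1/2})^2 .
\]
In particular, $\OPT=V(\sum_tG_t)$.

\emph{(ii)} If $\bar Q$ is a pinching of a cost matrix $Q$, possibly $Q$ itself, then $\bar Q\succ0$ and $\tr\bar Q^{-1}\le1$.
\end{lemma}

Part (i) is familiar from \citet{duchi2011}, and part (ii) is a classical analogue of the inequality of \citet{gill2000} in quantum estimation. For $b=n$, they imply that $\OPT$ is the cost of the best fixed sampler of any kind. Obliqueness thus gives no advantage to a player who knows $\sum_tg_tg_t^\top$. Its only use is in learning this matrix.

\section{The Noisy Information Setting}\label{sec:noisy}

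We first set the probes aside. Suppose that the player chooses $P_t\in\mathcal P_b$, pays $g_t^\top P_t^{-1}g_t$, and receives a noisy version of $G_t$. For a block-diagonal $R\succ0$ and a vector $g$, write
\begin{equation}\label{eq:notation}
r=\tr R,\qquad m=g^\top R^{-1}g,\qquad q=g^\top R^{-2}g,\qquad \mu=q+\frac{nm}{r}.
\end{equation}
An \emph{oracle with noise level $\nu$} receives $R$ and returns a random symmetric matrix $\hH$. This matrix vanishes outside one diagonal block, which may be random. For the current $g$ and its block-diagonal matrix $G$, it satisfies
\begin{equation}\label{eq:oracle}
\E\hH=R^{-1/2}GR^{-1/2},\qquad
\E\|\hH\|_F^2\le\nu\mu,\qquad
\sqrt b\,\|\hH\|_F\le n\nu\|R^{-1}\|.
\end{equation}
Here $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|$ is the operator norm.

By Lemma~\ref{lem:baseline}, we would like $P_t$ to be proportional to $(\sum_{\tau<t}G_\tau)^{1/2}$. Algorithm~\ref{alg:srt} maintains a proxy $X_t$ for this square root, and updates it by linearizing the map $X\mapsto X^2$. The operator $\Pi$ raises all eigenvalues smaller than $\lambda$ to $\lambda$. It is the Frobenius projection onto $\{X:X\succeq\lambda I\}$, and it preserves the block structure. The occasional halving makes the algorithm forget old noise, which is how we avoid logarithmic factors.

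\begin{algorithm}[t]
\caption{Square-Root Tracker (SRT)}\label{alg:srt}
\begin{algorithmic}
\State \textbf{Input:} an oracle with noise level $\nu$
\State Set $\lambda=\sqrt{48\nu}$, $X_1=\lambda I$, $Z_1=3n\lambda$.
\For{$t=1,2,\dots$}
\State Set $R_t=X_t+\lambda I$ and play $P_t=R_t/\tr R_t$.
\State Obtain $\hH_t$ from the oracle at $R_t$.
\State Solve $X_t\Delta_t+\Delta_tX_t=R_t^{1/2}\hH_tR_t^{1/2}$ and set $X_t^+=\Pi(X_t+\Delta_t)$.
\If{$\tr X_t^++2n\lambda\le Z_t$} $X_{t+1}=X_t^+$ and $Z_{t+1}=Z_t$
\Else{} $X_{t+1}=\Pi(X_t^+/2)$ and $Z_{t+1}=2Z_t$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:noisy}
For every $T$ and every non-oblivious adversary, Algorithm~\ref{alg:srt} satisfies
\[
\E\sumtt g_t^\top P_t^{-1}g_t\le\Big(\sqrt{\E[\OPT]}+110\,n\lambda\Big)^2 .
\]
\end{theorem}

We prove this by placing a potential between the player's cost and $\OPT$. Let
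\[
z_t=\tr X_t+2n\lambda,\qquad z_t^+=\tr X_t^++2n\lambda,
\]
and let $r_t,m_t,q_t,\mu_t$ be the quantities \eqref{eq:notation} for $R_t$ and $g_t$. An \emph{epoch} is a maximal run of rounds in $\{1,\dots,T\}$ with the same $Z_t$. Denote the last rounds of the epochs by $t_0<\dots<t_K=T$, so that $Z_{t_k}=2^kZ_1$. With $\omega_k=3/4$ for $k<K$ and $\omega_K=1$, define
\[
\Phi=\sum_{k=0}^K\omega_k(z_{t_k}^+)^2,\qquad U=\sumtt Z_t\mu_t .
\]
The first lemma says that the potential pays for the player's cost, with something to spare.

\begin{lemma}\label{lem:A}
$\displaystyle\E\sumtt g_t^\top P_t^{-1}g_t+\frac\lambda6\,\E U\le\E\Phi$.
\end{lemma}
\begin{proof}[Proof sketch]
In expectation, $z_t$ grows by at least $\frac12g_t^\top X_t^{-1}g_t\ge\frac12(m_t+\lambda q_t)$. Hence $z_t^2$ grows by more than the cost $r_tm_t$. The surplus comes from playing $X_t+\lambda I$ in place of $X_t$.
\end{proof}

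The second lemma says that half of this surplus is enough to absorb the noise.

\begin{lemma}\label{lem:B}
$\displaystyle\E\Phi\le\E[\OPT]+32n\lambda\,\E Z_T+\frac\lambda{12}\,\E U$.
\end{lemma}
\begin{proof}[Proof sketch]
We compare $X_t$ with a sequence $Y_t$ that is driven by the true matrices $G_t$. Adding the same positive semidefinite matrix to $X_t^2$ and $Y_t^2$ cannot increase the distance between their square roots. Only the noise separates the two sequences, and it contributes at most $\nu\mu_t$ per round to their squared distance.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noisy}]
Let $\zeta=(\E Z_T^2)^{1/2}$, which is finite because $Z_T\le2^TZ_1$. The two lemmas give
\begin{equation}\label{eq:combined}
\E\sumtt g_t^\top P_t^{-1}g_t\le\E[\OPT]+32n\lambda\zeta .
\end{equation}
Lemma~\ref{lem:A} also gives $\frac\lambda{12}\E U\le\frac12\E\Phi$, so Lemma~\ref{lem:B} implies $\E\Phi\le2\E[\OPT]+64n\lambda\zeta$.

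If $K\ge1$, then $z^+_{t_{K-1}}>Z_T/2$, and if $K=0$, then $z_T^+\ge3n\lambda=Z_T$. In both cases $Z_T^2\le\frac{16}3\Phi$. Therefore
\[
\zeta^2\le\tfrac{32}3\,\E[\OPT]+\tfrac{1024}3\,n\lambda\zeta,
\qquad\text{and so}\qquad
\zeta\le3.3\sqrt{\E[\OPT]}+342\,n\lambda .
\]
Substituting into \eqref{eq:combined} proves the theorem.
\end{proof}

\section{The Bandit Setting}\label{sec:bandit}

We now have to extract two things from one number: an estimate of $g$ with cost matrix $P^{-1}$, and a matrix $\hH$ that satisfies \eqref{eq:oracle}. The next lemma shows that the first requirement leaves us a lot of freedom.

\begin{lemma}\label{lem:tilt}
Let $R\succ0$ and $P=R/\tr R$. Let $\E_0$ refer to any distribution of a nonzero vector $w$ with $\E_0[ww^\top]=I$, and put $\rho=w^\top Pw$. Draw $w$ from the distribution that has density $\rho$ with respect to this reference distribution, and set
\[
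v=R^{-1/2}w,\qquad u=R^{1/2}w/\rho .
\]
Then $(u,v)$ is a sampler whose cost matrix is exactly $P^{-1}$.
\end{lemma}
\begin{proof}
Since $\E_0\rho=\tr P=1$, the function $\rho$ is a density. We have $\E[uv^\top]=R^{1/2}\E_0[ww^\top]R^{-1/2}=I$. Moreover, $\|u\|^2=(\tr R)/\rho$, so $Q=(\tr R)\,\E_0[vv^\top]=P^{-1}$.
\end{proof}

Coordinate sampling is the case of diagonal $R$ and $w=\sqrt n\,e_i$ with $i$ uniform. Other reference distributions let the probe touch the unlikely directions much more often. The factor $R^{-1/2}$ amplifies these directions in the probe, and the factor $R^{1/2}$ attenuates them in the estimate.

We use two reference distributions. Both are written in a blockwise eigenbasis of $R$, in which $P=\operatorname{diag}(p_1,\dots,p_n)$. Under $\E_0$, let $\xi_1,\dots,\xi_n$ be independent and symmetric, with $\xi_i^2=1/2$ with probability $8/9$ and $\xi_i^2=5$ otherwise. These variables share their first four moments with a standard Gaussian, but they are bounded away from zero and infinity. Recall that the feedback is $y=\ip vg$.

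\paragraph{Block probes.} Under $\E_0$, choose a block $J$ uniformly and independently of $\xi$. Put $w_i=\alpha_i\xi_i$, where $\alpha_i^2=(N+1)/2$ inside $J$ and $\alpha_i^2=1/2$ outside. The matrix $\hH$ vanishes outside $J$, and on $J$ it equals
\[
\hH_J=\frac{N}{N+1}\cdot\frac{y^2}{\rho}\,(\xi_J\xi_J^\top-I).
\]

\paragraph{Pair probes, for $b=1$.} Under $\E_0$, choose an ordered pair $i\ne j$ uniformly and independently of $\xi$. Put $w=\sqrt{n/2}\,(\xi_ie_i+\xi_je_j)$. The only nonzero entry of $\hH$ is
\[
\hH_{jj}=\frac{(n-1)(p_i+p_j)}{c_j}\cdot\frac{y^2}{\rho}\,(\xi_j^2-1),\qquad c_j=1+(n-2)p_j .
\]

In both cases $\E_0[ww^\top]=I$, and the indices are drawn together with $\xi$ from the tilted distribution of Lemma~\ref{lem:tilt}. This is easy to do: draw $l\sim p$, and then draw from the reference distribution reweighted by $w_l^2$. For pair probes, this means that one of the two coordinates is drawn from $p$ and the other is uniform among the rest.

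\begin{lemma}\label{lem:probes}
Block probes, and pair probes when $b=1$, are oracles with noise level $\nu=300\,nb^2L$.
\end{lemma}
\begin{proof}[Proof sketch]
Unbiasedness follows from the Gaussian identity $\E_0[\ip a\xi^2(\xi\xi^\top-I)]=2aa^\top$. The weight $1/\rho$ is harmless because $\rho$ is at least $1/4$ for block probes, and at least $n(p_i+p_j)/4$ for pair probes.
\end{proof}

\begin{theorem}\label{thm:oblique}
With either type of probe, and without knowledge of $T$, Algorithm~\ref{alg:srt} achieves
\[
\E[\regret_T]=O\big(Lb\sqrt{nT}+Lnb^2\big).
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:tilt}, $Q_t=P_t^{-1}$. Theorem~\ref{thm:noisy} and $\OPT\le n^2LT$ bound the expected regret by $220\lambda\sqrt{LT}+110^2\lambda^2$, where $\lambda=120\,b\sqrt{nL}$.
\end{proof}

For $b=1$, the player pays exactly the cost $f_t(p_t)$ of Equation~\eqref{eq:cost}, where $p_t$ is the diagonal of $P_t$. With pair probes and a segment tree, a round takes $O(\log n)$ time, apart from $O(\log T)$ halvings that take $O(n)$ time each. With block probes, a round takes $O(nb+b^3)$ time.

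A parallel player can use the same probes for learning, provided that it reports zero when it does so. This costs it a fraction of the rounds.

\begin{theorem}\label{thm:parallel}
For $T\ge nb^2$, there is a player that uses only parallel samplers and achieves $\E[\regret_T]=O(Lb^{2/3}n^{1/3}T^{2/3})$.
\end{theorem}
\begin{proof}
Let $\theta=\kappa^{1/3}/2$. With probability $\theta$, draw a block probe, set $u=0$, and pass $\hH/\theta$ to Algorithm~\ref{alg:srt}. Otherwise, draw an eigenvector $e_i$ of $P_t$ with probability $p_i$, set $v=e_i$ and $u=e_i/((1-\theta)p_i)$, and pass the zero matrix.

This sampler is parallel, and its cost matrix is $P_t^{-1}/(1-\theta)$. The oracle has noise level $300nb^2L/\theta$. Since $1/(1-\theta)\le1+2\theta\le2$, Theorem~\ref{thm:noisy} gives
\[
\E[\regret_T]\le2\theta LT+2\big(220\lambda\sqrt{LT}+110^2\lambda^2\big)
=O\Big(LT\big(\theta+\sqrt{\kappa/\theta}+\kappa/\theta\big)\Big)=O(LT\kappa^{1/3}).\qedhere
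\]
\end{proof}

\section{Lower Bounds}\label{sec:lower}

A single family of instances shows that neither upper bound can be improved. As in \citet{carpentier2012}, some coordinates are always active and the others are rarely active. Our player, however, may probe arbitrary linear combinations, and it has to learn a covariance matrix within each block.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that every player suffers $\E[\regret_T]\ge cLT\kappa^{1/2}$ on some i.i.d.\ sequence. Every player that uses only parallel samplers suffers $\E[\regret_T]\ge cLT\kappa^{1/3}$ on some i.i.d.\ sequence.
\end{theorem}

By scaling, we may take $L=16$. We first choose disjoint \emph{cells} of $d$ coordinates each. If $b=1$, the cells are the first $\lfloor n/2\rfloor$ coordinates, and $d=1$. If $b\ge2$, they consist of the first $d=\lfloor b/2\rfloor$ coordinates of each block. The $n_1$ coordinates in the cells are \emph{rare}, and the other $n_0=n-n_1$ are \emph{common}. Note that $n/3\le n_1\le n/2$ and $b/3\le d\le b$.

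Let $\varphi(x)=\cos^2(\pi x/2)$ on $[-1,1]$, and $\varphi(x)=0$ elsewhere. This density has Fisher information $\pi^2$ and variance $\sigma^2=1/3-2/\pi^2$, so $1/3<\sigma<2/5$. For each cell $C$, draw a symmetric $d\times d$ matrix $\Theta_C$ whose entries on and above the diagonal are independent with density $\varphi$. Collect these $\ell=n_1(d+1)/2$ entries in a vector $\vartheta$, and set
\[
W_C=\frac{\Theta_C}{10\sqrt d},\qquad M_C=2I+\sin W_C .
\]
The sine is the matrix function, so $I\preceq M_C\preceq3I$.

Fix $0<\eps\le10^{-6}$. In every round, draw the following independently: a vector $\eta\in\reals^n$ with i.i.d.\ entries of density $\varphi$, a Bernoulli variable $\chi$ with mean $\eps^2$, and, for each cell, a uniform vector $a_C$ on the sphere of radius $\sqrt d$ in $\reals^d$. The vector $g$ equals $\eta$ on the common coordinates, and on the cells it is
\[
g_C=\chi\cdot\big(\eta_C+(M_C^2-\sigma^2I)^{1/2}a_C\big).
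\]
Every block of $g$ has norm at most $\sqrt b+3\sqrt d\le4\sqrt b$, as required. Given $\vartheta$, we have $\E[gg^\top]=\Sigma^2$, where $\Sigma$ equals $\sigma I$ on the common coordinates and $\eps M_C$ on cell $C$.

From now on, expectations also average over $\vartheta$. Replacing $(u,v)$ by $(\|v\|u,v/\|v\|)$, we assume that all probes are unit vectors. Let $v^0$ and $v^1$ be the common and rare parts of $v$, and measure the player's exploration by
\[
S=\sumtt\E\|v_t^1\|^2\le T .
\]
The first lemma applies to every player and says that too little exploration is costly.

\begin{lemma}\label{lem:little}
If $\eps^2S\le nb^2/54$, then $\E[\regret_T]\ge10^{-7}\eps T$.
\end{lemma}
\begin{proof}[Proof sketch]
The trace of the Fisher information about $\vartheta$ is $O(\eps^2S/d)$, which is too small to estimate $\ell$ parameters. On the other hand, a cost matrix with small excess cost yields a good estimate of the matrices $M_C$.
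\end{proof}

The second lemma says that for a parallel player, exploration is itself costly.

\begin{lemma}\label{lem:much}
If all samplers are parallel, then $\E[\regret_T]\ge S/36-\eps T$.
\end{lemma}
\begin{proof}[Proof sketch]
The estimate must remain unbiased on the common coordinates. Any part of the probe that is spent elsewhere therefore forces longer steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For an arbitrary player, take $\eps=10^{-6}\kappa^{1/2}$. Then $\eps^2S\le\eps^2T\le nb^2/54$, and Lemma~\ref{lem:little} applies.

For a parallel player, take $\eps=10^{-6}\kappa^{1/3}$. If $S\ge72\eps T$, then Lemma~\ref{lem:much} gives regret at least $\eps T$. Otherwise $\eps^2S\le72\eps^3T\le nb^2/54$, and Lemma~\ref{lem:little} applies again.

These bounds hold on average over $\vartheta$, and hence for some fixed $\vartheta$. For fixed $\vartheta$, the sequence is i.i.d.
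\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $T\ge nb^2$, the upper bounds are Theorems~\ref{thm:oblique} and~\ref{thm:parallel}. For smaller $T$, uniform coordinate sampling is parallel and has regret at most $LT$. The lower bounds are Theorem~\ref{thm:lower}.
\end{proof}

\section{Conclusion and Future Work}

We determined the minimax regret of online variance reduction from one directional derivative per round. Parallel estimators cannot beat $T^{2/3}$, even if they change basis or use dense probes. In particular, the algorithm of \citet{borsos2018} is optimal up to logarithmic factors in this much larger class when $b=1$. Oblique estimators realize the same costs with regret of order $\sqrt T$, and they can learn the basis as well as the distribution.

Our estimators are linear in the observation, and it remains open whether nonlinear unbiased estimators can exploit the boundedness of the gradients. We have not optimized the constants or evaluated the algorithm empirically. Both would be needed before using it inside a solver.

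\begin{thebibliography}{20}
\small

\bibitem[Abernethy et~al.(2008)]{abernethy2008}
J.~Abernethy, E.~Hazan, and A.~Rakhlin. Competing in the dark: An efficient algorithm for bandit linear optimization. In \emph{COLT}, 2008.

\bibitem[Baydin et~al.(2022)]{baydin2022}
A.~G. Baydin, B.~A. Pearlmutter, D.~Syme, F.~Wood, and P.~Torr. Gradients without backpropagation. arXiv:2202.08587, 2022.

\bibitem[Blanchard et~al.(2026)]{blanchard2026}
M.~Blanchard, D.~Ostrovskii, and A.~Saha. Bandit PCA with minimax optimal regret. arXiv:2607.10936, 2026.

\bibitem[Borsos et~al.(2018)]{borsos2018}
Z.~Borsos, A.~Krause, and K.~Y. Levy. Online variance reduction for stochastic optimization. In \emph{COLT}, 2018. arXiv:1802.04715.

\bibitem[Borsos et~al.(2019)]{borsos2019}
Z.~Borsos, S.~Curi, K.~Y. Levy, and A.~Krause. Online variance reduction with mixtures. In \emph{ICML}, 2019.

\bibitem[Carpentier and Munos(2012)]{carpentier2012}
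A.~Carpentier and R.~Munos. Minimax number of strata for online stratified sampling given noisy samples. arXiv:1205.4095, 2012.

\bibitem[Cooijmans and Martens(2019)]{cooijmans2019}
T.~Cooijmans and J.~Martens. On the variance of unbiased online recurrent optimization. arXiv:1902.02405, 2019.

\bibitem[Dai et~al.(2023)]{dai2023}
J.~Dai, P.~Gradu, and C.~Harshaw. Clip-OGD: An experimental design for adaptive Neyman allocation in sequential experiments. In \emph{NeurIPS}, 2023.

\bibitem[Duchi et~al.(2011)]{duchi2011}
J.~Duchi, E.~Hazan, and Y.~Singer. Adaptive subgradient methods for online learning and stochastic optimization. \emph{JMLR}, 12:2121--2159, 2011.

\bibitem[El~Hanchi and Stephens(2020)]{elhanchi2020}
A.~El~Hanchi and D.~A. Stephens. Adaptive importance sampling for finite-sum optimization and sampling with decreasing step-sizes. In \emph{NeurIPS}, 2020.

\bibitem[Gill and Levit(1995)]{gill1995}
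R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79, 1995.

\bibitem[Gill and Massar(2000)]{gill2000}
R.~D. Gill and S.~Massar. State estimation for large ensembles. \emph{Physical Review A}, 61:042312, 2000.

\bibitem[Kot{\l}owski and Neu(2019)]{kotlowski2019}
W.~Kot{\l}owski and G.~Neu. Bandit principal component analysis. In \emph{COLT}, 2019.

\bibitem[Lieb(1973)]{lieb1973}
E.~H. Lieb. Convex trace functions and the Wigner--Yanase--Dyson conjecture. \emph{Advances in Mathematics}, 11:267--288, 1973.

\bibitem[Ma and Huang(2025)]{ma2025}
S.~Ma and H.~Huang. Revisiting zeroth-order optimization: Minimum-variance two-point estimators and directionally aligned perturbations. arXiv:2510.19975, 2025.

\bibitem[Namkoong et~al.(2017)]{namkoong2017}
H.~Namkoong, A.~Sinha, S.~Yadlowsky, and J.~C. Duchi. Adaptive sampling probabilities for non-smooth optimization. In \emph{ICML}, 2017.

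\bibitem[Nesterov(2012)]{nesterov2012}
Y.~Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. \emph{SIAM Journal on Optimization}, 22:341--362, 2012.

\bibitem[Nesterov and Spokoiny(2017)]{nesterov2017}
Y.~Nesterov and V.~Spokoiny. Random gradient-free minimization of convex functions. \emph{Foundations of Computational Mathematics}, 17:527--566, 2017.

\bibitem[Salehi et~al.(2017)]{salehi2017}
F.~Salehi, L.~E. Celis, and P.~Thiran. Stochastic optimization with bandit sampling. arXiv:1708.02544, 2017.

\bibitem[Stam(1959)]{stam1959}
A.~J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. \emph{Information and Control}, 2:101--112, 1959.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:baseline}}

\begin{proof}
(i) By Cauchy--Schwarz, $(\tr A^{1/2})^2\le\tr(P^{-1}A)\tr P$. Equality is approached by $P\propto A^{1/2}+\delta I$ as $\delta\to0$. For block-diagonal $P$, we have $g_t^\top P^{-1}g_t=\tr(P^{-1}G_t)$, which gives the formula for $\OPT$.

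(ii) Unbiasedness and Jensen's inequality give $Q\succeq I$, and hence $\bar Q\succeq I$. Using unbiasedness once more,
\[
\tr\bar Q^{-1}=\E\ip{u}{\bar Q^{-1}v}\le\big(\E\|u\|^2\|\bar Q^{-1}v\|^2\big)^{1/2}
=\big(\tr(Q\bar Q^{-2})\big)^{1/2}=(\tr\bar Q^{-1})^{1/2}.
\]
The last step holds because $\bar Q^{-2}$ is block-diagonal for the partition in question.
\end{proof}

\section{Proofs for the Noisy Information Setting}

We write $\E_t$ for the expectation given the past and $g_t$. For fixed $T$, all quantities in this appendix are bounded.

\subsection{Properties of the Update}

In an eigenbasis of $X_t$ with eigenvalues $x_i\ge\lambda$,
\[
(\Delta_t)_{ij}=\frac{\sqrt{(x_i+\lambda)(x_j+\lambda)}}{x_i+x_j}\,(\hH_t)_{ij}.
\]
The fraction is at most $2\sqrt{x_ix_j}/(x_i+x_j)\le1$. Thus $\Delta_t$ is symmetric and supported on one block, and
\begin{equation}\label{eq:delta}
\|\Delta_t\|_F\le\|\hH_t\|_F,\qquad\E_t\|\Delta_t\|_F^2\le\nu\mu_t .
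\end{equation}
The mean $\bar\Delta_t=\E_t\Delta_t$ solves $X_t\bar\Delta_t+\bar\Delta_tX_t=G_t$. Consequently,
\begin{equation}\label{eq:mean}
\bar\Delta_t=\int_0^\infty e^{-sX_t}G_te^{-sX_t}\,ds\succeq0,\qquad
\tr\bar\Delta_t=\tfrac12g_t^\top X_t^{-1}g_t\ge\tfrac12(m_t+\lambda q_t),
\end{equation}
where we used $1/x\ge1/(x+\lambda)+\lambda/(x+\lambda)^2$.

The matrix $X_t^+-X_t$ is supported on one block. Since $\Pi$ is nonexpansive and fixes $X_t$, its Frobenius norm is at most $\|\Delta_t\|_F$. By \eqref{eq:oracle} and \eqref{eq:delta},
\[
z_t^+-z_t\le\sqrt b\,\|\hH_t\|_F\le\frac{n\nu}{2\lambda}\le n\lambda .
\]
At a halving, $X_t^+/2\preceq X_{t+1}\preceq X_t^+$, so $z_t^+/2\le z_{t+1}\le z_t^+$. Since $z_1=Z_1=3n\lambda$, induction gives
\begin{equation}\label{eq:range}
z_t\le Z_t\quad\text{and}\quad z_t^+\le2Z_t\qquad\text{for all }t .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:A}}

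\begin{proof}
Define $\psi_Z(z)=z^2-\max\{Z/4-z,0\}^2$. This function is convex and increasing, with derivative $2\max\{z,Z/4\}$. It is at most $z^2$, with equality for $z\ge Z/4$.

Put $\bar z_t=\max\{z_t,Z_t/4\}$. Since $\Pi$ only raises eigenvalues, $z_t^+\ge z_t+\tr\Delta_t$. Convexity and \eqref{eq:mean} give
\[
\E_t\big[\psi_{Z_t}(z_t^+)-\psi_{Z_t}(z_t)\big]\ge\bar z_t(m_t+\lambda q_t).
\]
We have $z_t=r_t+n\lambda$ and $r_t\ge2n\lambda$, so $z_t\le\frac32r_t$. Hence
\[
\bar z_tm_t=\frac{\bar z_t}{z_t}(r_t+n\lambda)m_t\ge r_tm_t+\frac{\lambda Z_t}6\cdot\frac{nm_t}{r_t}.
\]
Also $\bar z_t\lambda q_t\ge\lambda Z_tq_t/6$ and $r_tm_t=g_t^\top P_t^{-1}g_t$. Altogether,
\begin{equation}\label{eq:drift}
\E_t\big[\psi_{Z_t}(z_t^+)-\psi_{Z_t}(z_t)\big]\ge g_t^\top P_t^{-1}g_t+\frac\lambda6Z_t\mu_t .
\end{equation}

Within an epoch, the increments of $\psi$ telescope. Epoch $0$ starts at $z_1=Z_1$, where $\psi$ is nonnegative. Epoch $k\ge1$ starts at a value of at least $z^+_{t_{k-1}}/2>Z_{t_k}/4$, where $\psi$ equals the square. On every sample path we therefore have
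\[
\sumtt\big[\psi_{Z_t}(z_t^+)-\psi_{Z_t}(z_t)\big]
\le\sum_{k=0}^K(z_{t_k}^+)^2-\frac14\sum_{k=0}^{K-1}(z_{t_k}^+)^2=\Phi .
\]
Taking expectations and using \eqref{eq:drift} completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:B}}

We need the following contraction property.

\begin{lemma}\label{lem:contract}
For $X,Y,F\succeq0$, we have $\|(X^2+F)^{1/2}-(Y^2+F)^{1/2}\|_F\le\|X-Y\|_F$.
\end{lemma}
\begin{proof}
The map $(A,B)\mapsto\tr(A^{1/2}B^{1/2})$ is jointly concave on positive semidefinite matrices \citep{lieb1973}. It is also homogeneous of degree one, and hence superadditive. Thus
\[
\tr\big[(X^2+F)^{1/2}(Y^2+F)^{1/2}\big]\ge\tr(XY)+\tr F .
\]
Expanding the two squared norms gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:B}]
\textbf{Step 1: a comparison sequence.}
Start from $Y_1=\lambda I$ and $A_1=B_1=0$, and define
\[
Y_t^+=(Y_t^2+G_t+\bar\Delta_t^2)^{1/2},\qquad A_t^+=A_t+G_t,\qquad B_t^+=B_t+\bar\Delta_t^2 .
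\]
If the algorithm does not halve, these matrices are carried over to round $t+1$. If it does, we set
\[
Y_{t+1}=\Pi(Y_t^+/2),\qquad A_{t+1}=A_t^+/4,\qquad B_{t+1}=B_t^+/4 .
\]
Both operations preserve the relations
\begin{equation}\label{eq:invariant}
Y\succeq\lambda I,\qquad Y^2\preceq\lambda^2I+A+B .
\end{equation}
For the halving, this is because $\max\{y/2,\lambda\}^2\le y^2/4+3\lambda^2/4$ when $y\ge\lambda$.

\textbf{Step 2: bounding the distance.}
Let $D_t=\|X_t-Y_t\|_F^2+\tr B_t$, and define $D_t^+$ analogously. By \eqref{eq:mean}, $X_t+\bar\Delta_t$ is the positive square root of $X_t^2+G_t+\bar\Delta_t^2$. Lemma~\ref{lem:contract} therefore gives
\[
\|X_t+\bar\Delta_t-Y_t^+\|_F\le\|X_t-Y_t\|_F .
\]
The matrix $Y_t^+$ is determined by the past and $g_t$, and it is fixed by $\Pi$. Hence
\[
\E_t\|X_t^+-Y_t^+\|_F^2\le\E_t\|X_t+\Delta_t-Y_t^+\|_F^2
\le\|X_t-Y_t\|_F^2+\E_t\|\Delta_t\|_F^2-\|\bar\Delta_t\|_F^2 .
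\]
Adding $\tr B_t^+$ and using \eqref{eq:delta}, we get $\E_t[D_t^+-D_t]\le\nu\mu_t$.

At a halving, $D_{t+1}\le D_t^+/4$ and $Z_{t+1}=2Z_t$. With the convention that the first term on the right is absent for $k=0$, we obtain
\[
Z_{t_k}D_{t_k}^+\le\tfrac12Z_{t_{k-1}}D^+_{t_{k-1}}+\sum_{t\text{ in epoch }k}Z_t(D_t^+-D_t).
\]
Sum over $k$ and rearrange. Since $Z_t$ is determined by the past,
\begin{equation}\label{eq:distance}
\E\sum_{k=0}^KZ_{t_k}D_{t_k}^+\le2\,\E\sumtt Z_t(D_t^+-D_t)\le2\nu\,\E U .
\end{equation}

\textbf{Step 3: comparing with $\OPT$.}
The function $\tr(\cdot)^{1/2}$ is monotone. It is also subadditive, because $\tr(A+B)^{1/2}$ is the nuclear norm of $[A^{1/2}\;B^{1/2}]$. Dropping the subscript $t_k$ and the superscript $+$, we get from \eqref{eq:invariant} that
\begin{align*}
z&\le2n\lambda+\tr Y+\sqrt n\,\|X-Y\|_F\\
&\le3n\lambda+\tr A^{1/2}+\sqrt{n\tr B}+\sqrt n\,\|X-Y\|_F\\
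&\le3n\lambda+\sqrt{V(A)}+\sqrt{2nD}\;\le\;\sqrt{V(A)}+4n\lambda+\frac D{2\lambda}.
\end{align*}
Now use $z^2\le\beta^2+2z(z-\beta)$ with $\beta=\sqrt{V(A)}$, together with \eqref{eq:range}:
\[
(z_{t_k}^+)^2\le V(A_{t_k}^+)+16n\lambda Z_{t_k}+\frac2\lambda Z_{t_k}D_{t_k}^+ .
\]
Each halving discards three quarters of $A$, so $\sum_k\omega_kA_{t_k}^+=\sum_tG_t$. As an infimum of linear functions, $V$ is homogeneous and superadditive. It follows that $\sum_k\omega_kV(A_{t_k}^+)\le\OPT$. Since $\sum_kZ_{t_k}\le2Z_T$, Equation~\eqref{eq:distance} yields
\[
\E\Phi\le\E[\OPT]+32n\lambda\,\E Z_T+\frac{4\nu}\lambda\,\E U .
\]
Finally, $4\nu/\lambda=\lambda/12$.
\end{proof}

\section{Proofs for the Bandit Setting}

\begin{proof}[Proof of Lemma~\ref{lem:probes}]
Let $h=R^{-1/2}g$, so that $y=\ip wh$ and $\|h\|^2=m$. The target $R^{-1/2}GR^{-1/2}$ has blocks $h_Jh_J^\top$. Since $\E_0\xi_i^2=1$ and $\E_0\xi_i^4=3$, every fixed vector $a$ satisfies
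\begin{equation}\label{eq:moments}
\E_0\big[\ip a\xi^2(\xi\xi^\top-I)\big]=2aa^\top,\qquad\E_0\ip a\xi^4=3\|a\|^4 .
\end{equation}
Expectations under the sampling distribution are given by $\E[\,\cdot\,]=\E_0[\rho\,\cdot\,]$.

\textbf{Block probes.}
Given $J$, we have $y=\ip a\xi$ with $a_i=\alpha_ih_i$. By \eqref{eq:moments},
\[
\E_0\big[y^2(\xi_J\xi_J^\top-I)\mid J\big]=(N+1)h_Jh_J^\top .
\]
Each block has reference probability $1/N$, so $\hH$ is unbiased.

Put $m_J=\|h_J\|^2$. Then $\|a\|^2=(m+Nm_J)/2$, and Cauchy--Schwarz gives
\[
m^2\le N\sum_Jm_J^2,\qquad m_J^2\le\|g_J\|^2\,\|R_J^{-1}g_J\|^2\le bL\,\|R_J^{-1}g_J\|^2 .
\]
Therefore
\[
\E_0y^4=\frac3{4N}\sum_J(m+Nm_J)^2\le3N\sum_Jm_J^2\le3nLq .
\]
We have $\rho\ge1/4$ and $\|\xi_J\xi_J^\top-I\|_F\le5b$, so $\E\|\hH\|_F^2\le100b^2\,\E_0y^4\le300nb^2Lq\le\nu\mu$.

For the last condition in \eqref{eq:oracle}, note that $\|w\|^2\le5n$ and $m\le nL\|R^{-1}\|$. Thus
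\[
\sqrt b\,\|\hH\|_F\le20b^{3/2}y^2\le100b^{3/2}n^2L\|R^{-1}\|\le n\nu\|R^{-1}\| .
\]

\textbf{Pair probes.}
Note that $c_j=\sum_{i\ne j}(p_i+p_j)\ge1$. By \eqref{eq:moments}, $\E_0[y^2(\xi_j^2-1)\mid i,j]=nh_j^2$. Hence
\[
\E\hH_{jj}=\frac1{n(n-1)}\sum_{i\ne j}\frac{(n-1)(p_i+p_j)}{c_j}\,nh_j^2=h_j^2 .
\]
Next, $\rho\ge n(p_i+p_j)/4$, $|\xi_j^2-1|\le4$ and $\E_0[y^4\mid i,j]\le\frac32n^2(h_i^4+h_j^4)$. Summing over ordered pairs,
\[
\E\|\hH\|_F^2\le96n\sum_{(i,j):\,i\ne j}\frac{p_i+p_j}{c_j^2}(h_i^4+h_j^4)
\le96n\Big(2\sum_ih_i^4+n\sum_ip_ih_i^4\Big).
\]
Since $h_i^4\le Lg^2(i)/R_{ii}^2$ and $p_i=R_{ii}/r$, the right-hand side is at most $96nL(2q+nm/r)\le\nu\mu$. Finally,
\[
|\hH_{jj}|\le16y^2\le16\cdot5n\,(h_i^2+h_j^2)\le160nL\|R^{-1}\|\le n\nu\|R^{-1}\| .\qedhere
\]
\end{proof}

\section{Proofs for the Lower Bounds}

Let $s=\tr\Sigma$. For each $\vartheta$, the matrix $\Sigma/s$ belongs to $\mathcal P_b$ and has expected cost $s^2$ per round. Given $\vartheta$, the vector $g_t$ is independent of $Q_t$. Therefore
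\begin{equation}\label{eq:excess}
n^2\,\E[\regret_T]\ge\sumtt\E\big[\tr(Q_t\Sigma^2)-s^2\big].
\end{equation}

\subsection{Proof of Lemma~\ref{lem:little}}

\begin{proof}
Let the \emph{transcript} consist of the player's random bits, drawn in advance, and the pairs $(\chi_t,y_t)$ for $t\le T$. Each $Q_t$ is a function of the transcript. Each $v_t$ is a function of the bits and the earlier observations.

\textbf{Step 1: the information in one round.}
Fix a unit probe $v$. If $\chi=0$, the law of $y$ does not depend on $\vartheta$. If $\chi=1$, rotational invariance of the vectors $a_C$ shows that $y$ is distributed as
\[
\ip v\eta+\sum_C\tau_C\gamma_C,\qquad\tau_C=\sqrt{v_C^\top(M_C^2-\sigma^2I)v_C},
\]
where $\gamma_C$ is the first coordinate of $a_C$, so that $\E\gamma_C^2=1$.

Let $f$ be the density of $\ip v\eta$. Some coordinate of $v$ has absolute value at least $n^{-1/2}$. Hence $f$ is continuously differentiable, and $f$, $f'$ and the support of $f$ are bounded uniformly in $v$. This justifies the differentiations under the integral below.

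Stam's inequality states that the location Fisher information of independent variables satisfies $1/\mathcal J(X+Y)\ge1/\mathcal J(X)+1/\mathcal J(Y)$ \citep{stam1959}. Together with $\mathcal J(aX)=\mathcal J(X)/a^2$, it gives $\int (f')^2/f\le\pi^2$.

The density of $y$ is $f_\vartheta(y)=\E_\gamma f(y-\sum_C\tau_C\gamma_C)$. Each $\tau_C$ depends only on the parameters of cell $C$. By Cauchy--Schwarz,
\[
\int\frac{\|\nabla_\vartheta f_\vartheta\|^2}{f_\vartheta}\,dy
\le\sum_C\|\nabla_\vartheta\tau_C\|^2\;\E\gamma_C^2\int\frac{(f')^2}{f}
\le\pi^2\sum_C\|\nabla_\vartheta\tau_C\|^2 .
\]
To bound the gradients, differentiate in a unit direction of $\vartheta$. In an eigenbasis of $W_C$, the derivative of the matrix sine multiplies each entry of $\dot W_C$ by a divided difference of $\sin$. Thus $\|\dot M_C\|_F\le\|\dot W_C\|_F\le\sqrt2/(10\sqrt d)$. If $v_C=0$, then $\tau_C$ vanishes identically. Otherwise $\tau_C\ge0.9\|v_C\|$, and
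\[
|\dot\tau_C|=\frac{|\ip{M_Cv_C}{\dot M_Cv_C}|}{\tau_C}\le\frac{10}3\,\|v_C\|\,\|\dot M_C\|_F\le\frac{\|v_C\|}{\sqrt d}.
\]
As $\chi=1$ has probability $\eps^2$, the trace of the Fisher information of one round is at most $\pi^2\eps^2\|v^1\|^2/d$.

\textbf{Step 2: the matrices $M_C$ cannot be estimated.}
The scores of the rounds are martingale differences, so their Fisher informations add. Let $\mathcal I$ be the trace of the Fisher information of the transcript, averaged over the prior. Since $d\ell\ge n_1d^2/2\ge nb^2/54$, the assumption of the lemma gives
\[
\mathcal I\le\pi^2\eps^2S/d\le\pi^2\ell .
\]
We now apply the van Trees inequality \citep{gill1995}. Let $\Lambda$ be the joint density of $\vartheta$ and the transcript. It is continuously differentiable in $\vartheta$ and vanishes on the boundary of $[-1,1]^\ell$. For any bounded estimator $\hat\vartheta$, integration by parts gives $\E\ip{\hat\vartheta-\vartheta}{\nabla_\vartheta\log\Lambda}=\ell$. Also, $\E\|\nabla_\vartheta\log\Lambda\|^2=\mathcal I+\pi^2\ell$. By Cauchy--Schwarz,
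\[
\E\|\hat\vartheta-\vartheta\|^2\ge\frac{\ell^2}{\mathcal I+\pi^2\ell}\ge\frac\ell{20}.
\]
Given bounded symmetric estimators $\hM_C$, apply this to the entries of $10\sqrt d\,(\hM_C-2I)$. We obtain
\[
\sum_C\E\|\hM_C-2I-W_C\|_F^2\ge\frac{\ell}{2000\,d}\ge\frac{n_1}{4000}.
\]
It remains to account for the sine. In the expansion of $\E\tr\Theta_C^4$ over closed walks of length four, a term vanishes unless the first edge coincides with one of the other three. Each of these three cases covers at most $d^3$ walks, and each term is at most one. Thus $\E\tr\Theta_C^4\le3d^3$. Using $|x-\sin x|\le x^2/2$,
\[
\sum_C\E\|W_C-\sin W_C\|_F^2\le\frac14\cdot\frac{n_1}d\cdot\frac{3d^3}{10^4d^2}=\frac{3n_1}{40000}.
\]
Since $\|A+B\|_F^2\ge\frac12\|A\|_F^2-\|B\|_F^2$, we conclude that
\begin{equation}\label{eq:estimation}
\sum_C\E\|\hM_C-M_C\|_F^2\ge\frac{n_1}{8000}-\frac{3n_1}{40000}=\frac{n_1}{20000}.
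\end{equation}

\textbf{Step 3: a good sampler would estimate them.}
Fix $t$. Let $\bar Q$ be the pinching of $Q_t$ with respect to the partition into the cells and the set of common coordinates, and put $P=\bar Q^{-1}$. Then $\tr(Q_t\Sigma^2)=\tr(P^{-1}\Sigma^2)$, and $\tr P\le1$ by Lemma~\ref{lem:baseline}.

The number $\bar s=\sigma n_0+2\eps n_1$ does not depend on $\vartheta$, and it satisfies $\bar s\ge n/6$ and $|s-\bar s|\le\eps n_1$. Expanding the product,
\[
\tr\big[(\Sigma-\bar sP)P^{-1}(\Sigma-\bar sP)\big]
=\tr(Q_t\Sigma^2)-2\bar ss+\bar s^2\tr P
\le\tr(Q_t\Sigma^2)-s^2+\eps^2n_1^2 .
\]
The left-hand side is a sum of nonnegative contributions from the parts of the partition. With $F_C=\bar sP_C/\eps$, cell $C$ contributes $\eps\bar s\,\tr[(M_C-F_C)F_C^{-1}(M_C-F_C)]$.

Let $\hM_C$ be obtained from $F_C$ by replacing the eigenvalues larger than $6$ by zero. This is a bounded function of the transcript. For an eigenvalue $x$ of $F_C$ with unit eigenvector $e$, we claim that
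\[
\frac{\|M_Ce-xe\|^2}{x}\ge\frac16\,\|(M_C-\hM_C)e\|^2 .
\]
For $x\le6$ this is immediate. For $x>6$, the left-hand side is at least $(x-3)^2/x\ge9/6\ge\|M_Ce\|^2/6$. Summing over an eigenbasis and over the cells, and using \eqref{eq:estimation},
\[
\E\big[\tr(Q_t\Sigma^2)-s^2\big]\ge\frac{\eps\bar s}6\cdot\frac{n_1}{20000}-\eps^2n_1^2
\ge\eps n^2\Big(\frac1{2160000}-\frac\eps4\Big)\ge10^{-7}\eps n^2 .
\]
The lemma now follows from \eqref{eq:excess}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:much}}

\begin{proof}
Condition on the past, and write $u=av$ with $a\in\reals$ and $\|v\|=1$. Taking the trace of $\E[avv^\top]=I$ over the common coordinates gives $\E[a\|v^0\|^2]=n_0$. Since $a^2\ge2an_0-n_0^2$,
\[
\tr(Q_t\Sigma^2)\ge\sigma^2\,\E\big[a^2\|v^0\|^2\big]
\ge\sigma^2\big(2n_0^2-n_0^2\,\E\|v^0\|^2\big)
=\sigma^2n_0^2\big(1+\E\|v^1\|^2\big).
\]
On the other hand, $s\le\sigma n_0+3\eps n_1$. With $\sigma<2/5$, $n_0n_1\le n^2/4$ and $\eps\le10^{-6}$, this gives $s^2\le\sigma^2n_0^2+\eps n^2$. Finally, $\sigma^2n_0^2\ge n^2/36$. Summing over $t$ and applying \eqref{eq:excess} yields $\E[\regret_T]\ge S/36-\eps T$.
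\end{proof}

\end{document}
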